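# Oracle-Efficient Robust Estimation of Precision Structures via a Pruned Tyler's $M$-Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyler's $M$-estimator can be destroyed by a cluster containing a fraction $1/p$ of the observations. We show that, when the target is the precision structure, outliers need not cost anything to first order. We propose a linearly equivariant, polynomial-time estimator whose squared relative Frobenius error is at most $(1+o(1))p^2/(n-p)$, where $n$ is the number of clean elliptical observations. This is the error of Tyler's estimator computed from the clean observations alone, and no equivariant estimator can guarantee less. The result allows any outliers that are independent of the clean directions, provided that the outlier ratio is bounded below $1/2$, $p/n$ is bounded below $1$, and $n\log n=o(p^2)$. For the covariance structure, even a much weaker guarantee would solve the planted sparse vector problem in a regime conjectured to be hard.

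## 1 Introduction

Mahalanobis distances, partial correlations and discriminant rules depend on a scatter matrix $V$ through its inverse, and often only up to a scalar factor. Following Nikai, Goto and Tsukuda [NGT26], we call scalar multiples of $V$ covariance structures and scalar multiples of $V^{-1}$ precision structures. This paper asks how much accuracy must be given up when a high-dimensional precision structure is estimated in the presence of outliers.

Without outliers, Tyler's $M$-estimator (TME for short) [T87] is distribution-free over elliptical laws. In high dimensions it behaves like a Gaussian sample covariance matrix [ZCS16, FM20, LR25]. However, its breakdown point is at most $1/p$, as for Maronna's $M$-estimators [M76, DT05]. Morales-Jimenez, Couillet and McKay [MCM15] compared $M$-estimators with an oracle that discards the outliers, and found that aligned outliers can even receive large weights.

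One remedy is to shrink toward the identity matrix, at the price of linear equivariance [TYN23]. The experiments in [NGT26], where $p$ is comparable to $n$, show that clustered outliers damage both TME and a covariance-shrinking version of it. Those authors attribute the failure to the precision structure. They shrink that structure instead and bound the breakdown point of the resulting estimator, but do not bound its error.

Error bounds are available for other methods. Matrix depth attains the minimax rate in operator norm, with no known efficient algorithm [CGR18]. Polynomial-time filters give relative Frobenius guarantees for Gaussian data [DKK+19, DKL+23] and for elliptical data [N25], using at least of order $p^2$ observations. For Gaussian data with outlier ratio $\varepsilon$, about $\varepsilon^2p^2+p$ observations suffice in relative operator norm [DHPT24]. There is evidence that efficient algorithms cannot use fewer [DKS17, DHPT24]. These polynomial-time guarantees therefore do not cover a fixed outlier ratio with $n\ll p^2$, and none of the above bounds identifies a leading constant.

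We determine the answer for the precision structure in this regime, including the constant. Our estimator is TME applied to a subsample, which is selected by examining squared cosines between observations. It needs no knowledge of the outlier ratio, the radial law or the conditioning of $V$.

* If the outliers are independent of the clean directions, as in Huber's model and in the experiments of [NGT26], its loss is at most $(1+o(1))p^2/(n-p)$ (Theorem 4.1).
* This is the loss of the oracle TME. It is asymptotically minimax among linearly equivariant estimators, and among all estimators when $p/n\to0$ (Theorem 5.1).
* If the outliers are chosen after seeing the clean sample, the same estimator has loss $O(p^2/n+1)$ as soon as $n\ge Cp$ (Theorem 4.2).
* The corresponding problem for the covariance structure is at least as hard as finding a planted sparse vector (Theorem 5.2).

To our knowledge, no estimator was previously known to attain the oracle loss at a fixed outlier ratio, even with unlimited computation.

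Several ingredients come from earlier work. Deleting points in proportion to a score is the filtering principle of [DKK+19]. Diakonikolas et al. [DKL+23] used median-centered scores, and observed that a loss of the form $\|\hat V^{-1/2}V\hat V^{-1/2}-I_p\|_{\mathrm F}$ avoids the hardness caused by hidden thin directions. Angles were used to find concentrated outliers in [JP01]. Gram matrices and the independence of outliers were exploited for mean testing in [CHL+23]. The link between TME and frame scaling is from [FM20], and the alternative between scaling and an overfull subspace appears in [HM13]. The main new step is a random matrix approximation that holds simultaneously for all subsamples and all weights of the outliers. It is accurate enough to preserve the leading constant.

Section 2 formulates the problem, and Section 3 defines the estimator. Section 4 states its robustness properties, and Section 5 gives the lower bounds. Proofs are collected in Section 6, and Section 7 concludes.

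*Notations:* Let $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a $p\times p$ matrix $M$, let $M^\circ=M-(\mathrm{Tr}[M]/p)I_p$. For an index set $T$, let $\mathrm{rk}(T)$ be the dimension of the span of the observations indexed by $T$. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on the number $\eta$ in Condition 2.1. They may change from line to line.

## 2 Preliminaries

### 2.1 Formulation of the problem

We observe $\mathrm Z=\{z_1,\dots,z_N\}\subset\mathbb R^p$, where $p\ge2$ and $N=n+m$. It consists of clean points $\mathrm X=\{x_1,\dots,x_n\}$ and outliers $\mathrm Y=\{y_1,\dots,y_m\}$. For the analysis we give the clean points the indices in $[n]$. The estimator knows neither these labels nor $m$.

**Condition 2.1.** Let $\eta\in(0,1)$ be fixed.

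* (A) $x_i=R_iV^{1/2}\theta_i$, where $V$ is positive definite, the $\theta_i$ are independent and uniform on the unit sphere, and the $R_i>0$ are arbitrary.
* (B) $m\le(1-\eta)n$.
* (C) $p\le(1-\eta)n$.
* (D) $\mathrm Y$ is independent of $(\theta_1,\dots,\theta_n)$.

**Remark 1.** Under (D), the outliers may depend on $V$ and on one another in any way. They may coincide, form clusters at many scales, or lie in subspaces. Huber's model satisfies (D) conditionally on the labels.

### 2.2 Loss function

For a positive definite matrix $M$ and an estimate $\hat\Omega$ of the precision structure, define
$$
d(M)=\Big\|\frac{pM}{\mathrm{Tr}[M]}-I_p\Big\|_{\mathrm F}^2,\qquad L(\hat\Omega)=d(V^{1/2}\hat\Omega V^{1/2}).
$$
This is the squared relative Frobenius error with the unidentified scale removed. For a new clean point $x$, the ratio $x^\top\hat\Omega x/x^\top V^{-1}x$ has squared coefficient of variation $2L(\hat\Omega)/\{p(p+2)\}$. Thus $L$ measures the accuracy of Mahalanobis distances.

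An estimator is linearly equivariant if $\hat\Omega(M\mathrm Z)\propto M^{-\top}\hat\Omega(\mathrm Z)M^{-1}$ for every nonsingular $M$.

### 2.3 Balanced weights

Let $A\subset[N]$ have rank $p$, and write $W=|A|$ and $h=p/W$. For positive weights $w=(w_i)_{i\in A}$, put
$$
\Omega(w)=\Big(\sum_{i\in A}w_iz_iz_i^\top\Big)^{-1},\qquad H_{ij}=\sqrt{w_iw_j}\,z_i^\top\Omega(w)z_j .
$$
The matrix $H$ is an orthogonal projection of rank $p$. The equations $H_{ii}=h$ are Tyler's estimating equations for the subsample $A$. We allow a numerical tolerance and call $w$ *balanced* if
$$
|H_{ii}-h|\le 1/W\qquad(i\in A).
$$

### 2.4 Known results

We use the following facts.

* **(F1)** [DR24, Theorem 2.4] Given $A$ of rank $p$, a deterministic polynomial-time algorithm returns either balanced weights or a set $T\subset A$ with $\mathrm{rk}(T)<h|T|$.
* **(F2)** [AN06] Given a real matrix $M$, a deterministic polynomial-time algorithm returns a sign vector $a$ with $\|Ma\|_1\ge c_0\max_{\|b\|_\infty\le1}\|Mb\|_1$. Here $c_0>0$ is absolute.
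* **(F3)** [HMT11, Section 10 and Proposition A.3] Let $X$ be a $p\times k$ standard Gaussian matrix with $k\ge p\ge2$, and let $X^\dagger$ be its pseudoinverse. For $t>0$,
$$
P(\|X\|>\sqrt p+\sqrt k+t)\le e^{-t^2/2},\qquad P\Big(\|X^\dagger\|>\frac{te\sqrt k}{k-p+1}\Big)\le t^{-(k-p+1)}.
$$
* **(F4)** [L01, P86] Let $X$ be a standard Gaussian vector. If $P(X\in E)\ge1/4$, then $P(\mathrm{dist}(X,E)>1+t)\le e^{-t^2/2}$. For Sobolev functions $f$ and $q\ge2$, the Poincaré inequality $\mathrm E|f-\mathrm Ef|^q\le C_q\,\mathrm E\|\nabla f\|^q$ holds.
* **(F5)** [Mat02, Theorem 6.2.1] For $M\ge k\ge2$, any $M$ real polynomials of degree at most $D$ in $k$ variables have at most $(50DM/k)^k$ sign patterns in $\{-,0,+\}^M$.

## 3 Proposed method

### 3.1 Limitations of existing methods

TME equalizes the diagonal of $H$. A cluster with more than $N/p$ points on one line makes this impossible, and smaller clusters distort the solution. Shrinkage keeps the solution bounded but retains the cluster.

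Once the diagonal has been equalized, the evidence of clustering lies off the diagonal. For balanced weights on $A$, define
$$
J_{ij}=H_{ij}^2\ \ (i\ne j),\qquad J_{ii}=0,\qquad \Pi=I_W-\frac{\mathbf 1\mathbf 1^\top}{W},\qquad \Delta=\max_{a\in\{\pm1\}^A}\|\Pi Ja\|_1 .
$$
When $H_{ii}=h$, the number $J_{ij}/h^2$ is the squared cosine between $z_i$ and $z_j$ in the estimated metric. The *discrepancy* $\Delta$ measures how much signed sums of these squared cosines vary between observations.

### 3.2 Numerical algorithm of the proposed method

Throughout the paper, put
$$
s=\frac p{\sqrt N},\qquad r=\sqrt{\log N},\qquad \delta=\min\{1,\sqrt{r/s}\}=\min\Big\{1,\Big(\frac{N\log N}{p^2}\Big)^{1/4}\Big\}.
$$
Start with $A=\{i:z_i\neq0\}$, and give every point a *charge* equal to zero. While $|A|>N/2$ and $\mathrm{rk}(A)=p$, perform the following round.

1. **Balancing.** Apply (F1) to the reduced row echelon form of the matrix $(z_i)_{i\in A}$. If it returns a set $T$, delete every point of $T$ that lies in the span of the other points of $T$, and begin a new round. Otherwise, let $w$ be the balanced weights.
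2. **Testing.** Apply (F2) to $\Pi J$ to obtain a sign vector $a$, and put $\hat\Delta=\|\Pi Ja\|_1$. Record $(A,w,\hat\Delta)$. If $\hat\Delta\le\delta s^2$, leave the loop.
3. **Pruning.** Put $\tau_i=|(Ja)_i-\mathrm{median}(Ja)|$ for $i\in A$. Raise the charge of each $i\in A$ at rate $\tau_i$ until some charge reaches one. Delete the points with charge one.

Among the records, take $(\hat A,\hat w)$ with the smallest $\hat\Delta$, and output $\hat\Omega=\Omega(\hat w)$. We call it the *pruned TME*. A record exists on the events of Theorems 4.1 and 4.2.

### 3.3 Equivariance and running time

The reduced row echelon form and the matrix $H$ are unchanged under $z_i\mapsto Mz_i$. Hence so are $\hat A$ and $\hat w$, and $\hat\Omega$ is linearly equivariant.

Every round that does not stop deletes a point. In Step 1 this holds because $\mathrm{rk}(T)<|T|$, and in Step 3 because $\hat\Delta>0$. There are therefore at most $N$ rounds, and the algorithm runs in deterministic polynomial time.

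## 4 Robustness of the proposed estimator

For $A\subset[N]$, let $G=A\cap[n]$ be its clean part, and put
$$
\Delta_G=\max_{a\in\{\pm1\}^A}\ \min_{t\in\mathbb R}\sum_{i\in G}|(Ja)_i-t| .
$$
The first lemma says that a large discrepancy cannot come from variation among the clean points. It also says that a small discrepancy determines the loss.

**Lemma 4.1.** Let Condition 2.1-(A)–(D) hold, and suppose that $\delta\le c$. With probability at least $1-e^{-cp}$, the following hold for every $A$ with $|G|\ge(1-\eta/4)n$ and all balanced weights $w$ on $A$.

1. $\Delta_G\le Cr(s+\sqrt\Delta)$.
2. If $\Delta\le s^2$, then $\big|L(\Omega(w))-p^2/(W-p)\big|\le C(\Delta+rs)$.

Without independence, we have a weaker version.

**Lemma 4.2.** Let Condition 2.1-(A) and (B) hold, suppose that $n\ge Cp$, and put $\bar s=s+1$. With probability at least $1-e^{-cn}$, the following hold for every $\mathrm Y$, every $A$ with $|G|\ge\eta n/2$, and all balanced weights $w$ on $A$.

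1. $\Delta_G\le C\bar s(\bar s+\sqrt\Delta)$.
2. $L(\Omega(w))\le C(\bar s^2+\Delta)$.

Lemma 4.1 leads to our main result.

**Theorem 4.1.** Let Condition 2.1-(A)–(D) hold, and suppose that $N\log N\le cp^2$. With probability at least $1-e^{-cp}$, the pruned TME discards at most $C\delta m$ clean points and satisfies
$$
L(\hat\Omega)=\{1+O(\delta)\}\,\frac{p^2}{|\hat A|-p}\ \le\ (1+C\delta)\,\frac{p^2}{n-p}.
$$

**Remark 2.** The theorem does not assert that every outlier is deleted. It shows that, to first order, the surviving outliers are worth as much as the same number of clean observations. Since $|\hat A|$ is observed, the procedure also reports its own loss.

Lemma 4.2 shows that the same estimator is protected when (D) fails.

**Theorem 4.2.** Let Condition 2.1-(A) and (B) hold, and suppose that $n\ge Cp$. With probability at least $1-e^{-cn}$,
$$
\sup_{\mathrm Y}L\big(\hat\Omega(\mathrm X\cup\mathrm Y)\big)\le C\Big(\frac{p^2}n+1\Big).
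$$

## 5 Optimality of the proposed estimator

### 5.1 Statistical limits

**Theorem 5.1.** Let $p\to\infty$ with $p\le(1-\eta)n$ and $n\log n=o(p^2)$, and fix $\gamma>0$.

1. Under Condition 2.1-(A), the inverse of the TME of $\mathrm X$ has loss $\{1+o_P(1)\}p^2/(n-p)$.

Suppose now that $\mathrm X$ is Gaussian and that all $m$ outliers equal zero.

2. For every linearly equivariant estimator and every $V$, $P\{L\ge(1-\gamma)p^2/(n-p)\}\to1$.
3. For every estimator, there is a sequence of matrices $V$ along which $P\{L\ge(1-\gamma)p^2/n\}\to1$.

**Remark 3.** The range of $n$ in Theorem 4.1 is optimal up to the logarithm. The density of $\mathcal N_p(0,I_p+\varepsilon e_1e_1^\top)$ is at least $1-\varepsilon$ times that of $\mathcal N_p(0,I_p)$. The first law is thus a Huber contamination of both itself and the second. For fixed $\varepsilon$, no estimator has $L\to0$ in both cases, whereas $p^2/(n-p)\to0$ when $n/p^2\to\infty$.

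### 5.2 A computational limit for the covariance structure

Fix $\varepsilon\in(0,1/2)$. In the *planted sparse vector problem*, $u$ is an unknown unit vector and we observe $M$ independent copies of
$$
(I_p-uu^\top)g+\xi u,\qquad g\sim\mathcal N_p(0,I_p),\quad \xi\sim(1-\varepsilon)\delta_0+\varepsilon\,\mathcal N(0,1/\varepsilon),
$$
with $g$ and $\xi$ independent. The task is to recover $u$ up to sign, and with it the sparse vector of the $\xi$'s. Mao and Wein [MW21] prove low-degree lower bounds for its detection version. They conjecture that recovery is impossible in polynomial time when $M\le\varepsilon^2p^2/\mathrm{polylog}(p)$.

**Theorem 5.2.** Fix $K>0$, and let $N=N(p)$ be polynomially bounded. Suppose that a polynomial-time estimator $\hat V$, given $N$ observations from $(1-\varepsilon)\mathcal N_p(0,V)+\varepsilon Q$, satisfies
$$
d(V^{-1/2}\hat VV^{-1/2})\le Kp
$$
with probability tending to one, uniformly in $V$ and $Q$. Then, from $M=N\lceil\log^2p\rceil$ observations of the planted sparse vector problem, a randomized polynomial-time algorithm finds a unit vector $\hat u$ with $|\hat u^\top u|\to1$ in probability.

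**Remark 4.** Under the conjecture, no such $\hat V$ exists when $N\le p^{2-\gamma}$ for a fixed $\gamma>0$. Matrix depth attains the bound for small $\varepsilon$ and $p/N$ [CGR18], so the obstacle is computational. The reason for the asymmetry is that a few hidden directions can inflate eigenvalues of $V^{-1/2}\hat VV^{-1/2}$ without bound. The corresponding eigenvalues of its inverse can only fall from one to zero.

## 6 Proofs

Replace $z_i$ by $t_iV^{-1/2}z_i$ and $w_i$ by $w_i/t_i^2$, where $t_i>0$. This preserves $H$ and the loss. In Lemmas 4.1 and 4.2 we may therefore take $V=I_p$ and choose the lengths of the clean points freely.

### 6.1 Deterministic tools

For a $p\times N$ matrix $F$ of rank $p$, put $B=(FF^\top)^{-1}$ and $H=F^\top BF$. Weights on $A$, extended by zero, correspond to the matrix $F$ with columns $\sqrt{w_i}z_i$. For two such matrices, define
$$
\varrho(F,F')=\|H-H'\|_{\mathrm F}+\|B-B'\|_{\mathrm F}.
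$$

**Lemma 6.1.**

1. If $\|B\|,\|B'\|\le\kappa$ with $\kappa\ge1$, then $\varrho(F,F')\le4\kappa^{3/2}\|F-F'\|_{\mathrm F}$.
2. Let $F'=FD$, where $D$ is diagonal with entries in $(0,1]$ that equal one outside a set $T$. Then $B'\succeq B$, $\sum_TH'_{ii}\le\sum_TH_{ii}$, and $\varrho(F,F')\le(2+\|B'\|)(\sum_TH_{ii})^{1/2}$.

*Proof.* Both projections have rank $p$, so $\|H-H'\|_{\mathrm F}=\sqrt2\|(I-H')H\|_{\mathrm F}$. Part 1 follows from $\|BF\|^2=\|B\|$ and the identities
$$
(I-H')H=(I-H')(F-F')^\top BF,\qquad B-B'=B(F'-F)F'^\top B'+BF(F'-F)^\top B'.
$$

For part 2, $B'\succeq B$ is clear. Hence $H'_{ii}\ge H_{ii}$ outside $T$, while both traces equal $p$. Next, $(I-H')H=(I-H')(I-D)H$ and $\|(I-D)H\|_{\mathrm F}^2\le\sum_TH_{ii}$. Finally, $B'-B=B'^{1/2}MB'^{1/2}$, where $0\preceq M\preceq I_p$ and
$$
\|M\|_{\mathrm F}^2\le\mathrm{Tr}[M]=\mathrm{Tr}[B(FF^\top-F'F'^\top)]\le\sum_TH_{ii}.\qquad\square
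$$

Let $f_i$ be the columns of $B^{1/2}F$, so that $\sum_if_if_i^\top=I_p$ and $f_i^\top f_j=H_{ij}$. Define
$$
M_a=\sum_ia_if_if_i^\top,\qquad\Phi(a)=\|M_a^\circ\|_{\mathrm F}=\min_{|t|\le\|a\|_\infty}\|H\,\mathrm{diag}(a-t\mathbf 1)H\|_{\mathrm F}.
$$
If $\Phi'$ corresponds to $F'$, then
$$
\|M_a^\circ\|\le2\|a\|_\infty,\qquad|\Phi(a)-\Phi'(a)|\le4\|a\|_\infty\|H-H'\|_{\mathrm F}.\tag{1}
$$

Now let $w$ be balanced on $A$, let $W\ge cN$, and let $a,b\in\mathbb R^A$ have entries bounded by $C$. Since $\sum_A|H_{ii}-h|\le1$,
$$
\langle M_a^\circ,M_b^\circ\rangle=b^\top Ja+h^2b^\top a-\frac{h^2}p(\mathbf 1^\top a)(\mathbf 1^\top b)+O(1).\tag{2}
$$
Since $\Phi(a)=\Phi(\Pi a)$, it follows that
$$
\Phi(a)^2=h^2\|\Pi a\|^2+O(\Delta+1)\le C(s^2+\Delta+1).\tag{3}
$$
Finally, assigning $+1$ to the upper half of the values $(Ja)_i$, $i\in G$, and $-1$ to the lower half shows that
$$
\Delta_G=b^\top Ja\quad\text{for some }a\in\{\pm1\}^A\text{ and }b\in\{0,\pm1\}^A\text{ supported on }G\text{ with }\mathbf 1^\top b=0.\tag{4}
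$$

### 6.2 Proof of Lemma 4.1

The calculation for fixed weights uses the standard leave-one-out method of random matrix theory. Gaussian concentration then makes it uniform in the weights. The union bound costs only $O(r)$ in Frobenius norm, which is small compared with the estimation error $s$.

Condition on $\mathrm Y$, and take $X=(x_1,\dots,x_n)$ to be a standard Gaussian matrix. The assumption $\delta\le c$ implies that $p$ is large, $N\le p^2$, and $1\le r\le c^2s$. Let $\mathcal E$ be the event that
$$
\|X\|\le3\sqrt n,\qquad\max_i\|x_i\|^2\le4p,\qquad\sum_{i\in T}x_ix_i^\top\succeq cnI_p\quad\text{for all }T\subset[n],\ |T|\ge(1-\eta/2)n.
$$
Such sets satisfy $|T|-p\ge\eta n/2$. Thus (F3) with a large constant $t$ in its second bound, the chi-square tail bound, and a union bound give $P(\mathcal E)\ge1-e^{-cp}$.

Call $w\in[0,\infty)^N$ *regular* if the set $G=\{i\le n:w_i>0\}$ has size $k\ge(1-\eta/4)n$ and $n/K\le1/w_i\le Kn$ on $G$. Here $K=K(\eta)$ is fixed in Step 2 below, using only $\mathcal E$. The weights of the outliers are unrestricted. A regular $w$ is *flat* if it is constant on $G$. On $\mathcal E$, all regular weights have $\|B\|\le C$.

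Let $\mathbf 1_G$ be the indicator vector of $G$, and put
$$
g(x)=\frac x{\sqrt{1+x^2}},\qquad\Lambda^2=\sum_{i\in G}\Big\{\sqrt{H_{ii}}-g\big(\sqrt{w_i\mathrm{Tr}[B]}\big)\Big\}^2.
$$

**Lemma 6.2.** Let $w$ be nonrandom and regular.

1. $\mathrm E\Lambda^2\le C$, and $\mathrm{Tr}[B]$, $\|B^\circ\|_{\mathrm F}$ and $\Phi(\mathbf 1_G)$ have variances at most $C$.
2. Suppose that $w$ is flat with value $v$. Put $\beta=\mathrm E\,\mathrm{Tr}[B]$, $\lambda=v\beta/(1+v\beta)$, $\sigma^2=\mathrm E\|B^\circ\|_{\mathrm F}^2$ and $\phi^2=\mathrm E\Phi(\mathbf 1_G)^2$. Then
$$
\phi^2=k\lambda^2-\frac{k^2\lambda^3(2-\lambda)}p+k^2v^2(1-\lambda)^4\sigma^2+O(s).\tag{5}
$$

*Proof.* Write $O_*(u)$ for a random variable whose $L^q$ norm is $O(u)$ for each of the finitely many $q$ needed below. Let $B^{(i)}$ and $B^{(ij)}$ be $B$ computed without the indicated clean points. Dropping the outliers can only increase these matrices. Hence (F3) shows that their operator norms and $\|B\|$ are $O_*(1)$. They differ from $B$ by matrices of rank at most two. Their traces, and the traces of their squares, therefore differ from those of $B$ by $O_*(1)$.

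Outside an algebraic set of codimension at least two, $B$ and $H$ are smooth in $X$. By Lemma 6.1-1, their derivatives have norm $O_*(n^{-1/2})$ with respect to the Frobenius norms. The Poincaré inequality shows that each of
$$
\mathrm{Tr}[B],\qquad\|B^\circ\|_{\mathrm F},\qquad\Phi(\mathbf 1_G),\qquad\sum_GH_{ii}=\|\mathrm{diag}(\mathbf 1_G)H\|_{\mathrm F}^2
$$
differs from its mean by $O_*(1)$.

The Sherman–Morrison formula gives $\sqrt{H_{ii}}=g\big((w_ix_i^\top B^{(i)}x_i)^{1/2}\big)$. For a fixed positive definite $M$ and a standard Gaussian $x$,
$$
\mathrm E\big(\sqrt{x^\top Mx}-\sqrt{\mathrm{Tr}[M]}\big)^2\le\frac{\mathrm{Var}(x^\top Mx)}{\mathrm{Tr}[M]}\le2\|M\|.
$$
Also, $(\sqrt{\mathrm{Tr}[B^{(i)}]}-\sqrt{\mathrm{Tr}[B]})^2\le\|B^{(i)}\|$. Since $g$ is 1-Lipschitz, $\mathrm E\Lambda^2\le C\sum_Gw_i\le C$. This proves part 1.

For part 2, note that $\beta,\sigma^2\le Cp$. The variable $vx_i^\top B^{(i)}x_i-v\beta$ has mean $O(1/n)$ and second moment $O(p/n^2)$. A Taylor expansion of $x/(1+x)$ gives $\mathrm EH_{ii}=\lambda+O(1/n)$ and $\mathrm EH_{ii}^2=\lambda^2+O(1/n)$. As $k\lambda\le Cp$,
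$$
\mathrm E\sum_GH_{ii}^2=k\lambda^2+O(1),\qquad\frac1p\mathrm E\Big(\sum_GH_{ii}\Big)^2=\frac{k^2\lambda^2}p+O(1).\tag{6}
$$

For distinct $i,j\in G$, put $\Gamma=v(x_i,x_j)^\top B^{(ij)}(x_i,x_j)$. The corresponding $2\times2$ block of $H$ is $I_2-(I_2+\Gamma)^{-1}$, so $H_{ij}=\Gamma_{12}/\det(I_2+\Gamma)$. Conditioning on $B^{(ij)}$ gives
$$
\Gamma=v\beta I_2+O_*(\sqrt p/n),\qquad\mathrm E\Gamma_{12}^2=v^2\,\mathrm E\|B^{(ij)}\|_{\mathrm F}^2=v^2\{\sigma^2+\beta^2/p+O(1)\}.
$$
The determinant is at least one, so its inverse square is $(1-\lambda)^4+O_*(\sqrt p/n)$. Therefore
$$
\mathrm E\sum_{i\ne j\in G}H_{ij}^2=k^2v^2(1-\lambda)^4(\sigma^2+\beta^2/p)+O(1+p^{3/2}/n).\tag{7}
$$
The last error is $O(s)$. Now use
$$
\Phi(\mathbf 1_G)^2=\sum_{i,j\in G}H_{ij}^2-\frac1p\Big(\sum_GH_{ii}\Big)^2,\qquad v\beta(1-\lambda)=\lambda .
$$
Together with (6) and (7), these give (5). $\square$

The weights of the outliers are unbounded, and the outliers may be arbitrarily ill-conditioned. Nevertheless, a small net suffices. Write $F(X,w)$ for the weighted data matrix.

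**Lemma 6.3.** There is a set $\mathcal M$ of regular weights, not depending on $X$, with $\log|\mathcal M|\le CN\log N$ and the following property. For each regular $w$, there is $w^*\in\mathcal M$ with the same $G$ such that

* $1/w_i^*$ is an integer and $|1/w_i^*-1/w_i|<1$ for $i\in G$;
* $\varrho(F(X,w),F(X,w^*))\le C$ for every $X\in\mathcal E$.

*Proof.* Round each $1/w_i$, $i\in G$, to an adjacent integer in $[n/K,Kn]$, leaving integers unchanged. There are $e^{O(N\log N)}$ possible outcomes, including the choice of $G$. Each $\sqrt{w_i}$ changes by $O(n^{-3/2})$, so the cost in $\varrho$ is $O(1)$ by Lemma 6.1-1.

For the outliers, put $t_j=\sqrt{w_{n+j}}$ and
$$
E=(I_p,t_1y_1,\dots,t_my_m),\qquad P(t)=E^\top(EE^\top)^{-1}E.
$$
The entries of the projection $P(t)$ lie in $[-1,1]$. They have the form $Q_{ab}(t)/Q(t)$, where the polynomials have degree at most $2p$ and $Q=\det(EE^\top)>0$.

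Consider the at most $3N^3$ polynomials $NQ_{ab}-jQ$ with integers $|j|\le N$. By (F5), after adding dummy variables and polynomials if necessary, they have $e^{O(N\log N)}$ sign patterns. Choose one representative of each pattern that occurs on $[0,\infty)^m$. If $t$ and $t^*$ have the same pattern, then $\|P(t)-P(t^*)\|_{\mathrm F}\le(p+m)/N\le1$.

It remains to show that $B$ and $H$ are Lipschitz in $P$. Write $F=EU$, where $U$ is block diagonal with blocks $(\sqrt{w_i}x_i)_{i\le n}$ and $I_m$. On $\mathcal E$, the matrix $\Sigma=UU^\top$ satisfies $cI\preceq\Sigma\preceq CI$. Moreover,
$$
\Xi:=E^\top(E\Sigma E^\top)^{-1}E=(P\Sigma P+I-P)^{-1}-(I-P).
$$
The matrix inverted on the right is at least $cI$, so $\Xi$ is $C$-Lipschitz in $P$ in Frobenius norm. Finally, $B$ is the upper left block of $\Xi$, and $H=U^\top\Xi U$. $\square$

*Proof of Lemma 4.1.*

**Step 1: estimates uniform in the weights.** For each $w^*\in\mathcal M$, consider the following events for $X$:

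* $\Lambda\le C$;
* if $w^*$ is flat, $|\mathrm{Tr}[B]-\beta|+|\|B^\circ\|_{\mathrm F}-\sigma|+|\Phi(\mathbf 1_G)-\phi|\le C$;
* for each $a\in\{0,\pm1,\pm2\}^N$, the two events $\Phi(a)\le\mu(a)$ and $\Phi(a)\ge\mu(a)$, where $\mu(a)$ is the smallest median of $\Phi(a)$.

Each has probability at least $1/2$, by Lemma 6.2 or by definition. Its intersection with $\mathcal E$ thus has probability at least $1/4$. There are $e^{O(N\log N)}$ such intersections. By (F4), with probability at least $1-e^{-cp}$, the matrix $X$ belongs to $\mathcal E$ and lies within Frobenius distance $Cr\sqrt N$ of every one of them. Fix such an $X$.

By Lemmas 6.1-1 and 6.3, for each regular $w$ and each event attached to $w^*$, that event contains a matrix $X'$ with
$$
\varrho(F(X,w),F(X',w^*))\le Cr.
$$
We draw three consequences.

First, $\sqrt{H_{ii}}$ is the norm of the $i$-th column of $H$. Hence
$$
\sum_i\big(\sqrt{H_{ii}}-\sqrt{H'_{ii}}\big)^2\le\|H-H'\|_{\mathrm F}^2,\qquad\big|\sqrt{\mathrm{Tr}[B]}-\sqrt{\mathrm{Tr}[B']}\big|\le\|B-B'\|_{\mathrm F}\ \text{ if }\mathrm{Tr}[B]\ge p.\tag{8}
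$$
Since $\sum_Gw_i\le K$ and $|\sqrt{w_i}-\sqrt{w_i^*}|\le Cn^{-3/2}$ on $G$, we obtain
$$
\Lambda\le Cr\quad\text{for every regular }w\text{ with }\mathrm{Tr}[B]\ge p.\tag{9}
$$

Second, let $w$ be flat with value $v$, where $1/v$ is an integer. Then $w^*$ is flat with the same value. The clean points are exchangeable, so $\mu(a)=\mu(\pi a)$ for every permutation $\pi$ of the coordinates in $G$. By (1),
$$
|\Phi(a)-\Phi(\pi a)|\le Cr\qquad(a\in\{0,\pm1,\pm2\}^N).\tag{10}
$$

Third, for the same $w$, there are numbers $\beta,\sigma,\phi$ satisfying (5) and
$$
\beta=\mathrm{Tr}[B]+O(r\sqrt p),\qquad\sigma=\|B^\circ\|_{\mathrm F}+O(r),\qquad\phi=\Phi(\mathbf 1_G)+O(r).\tag{11}
$$

**Step 2: a lower bound for balanced weights.** Let $A$ and $w$ be as in the lemma. Rescale $w$ so that $\mathrm{Tr}[B]=p$; then $L(\Omega(w))=\|B^\circ\|_{\mathrm F}^2$. We have $W\le2n$, $h\le1-3\eta/4$, and $w_ix_i^\top Bx_i=H_{ii}\ge h/2$ for $i\in G$.

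Since $\sum_Gx_i^\top Bx_i\le9np$, all but $\eta n/4$ indices in $G$ satisfy $x_i^\top Bx_i\le36p/\eta$. For these indices, $w_i\ge\eta/(144n)$. There are at least $(1-\eta/2)n$ of them, so $\mathcal E$ gives $\|B\|\le C$. Using $\|x_i\|^2\le4p$, we conclude that $w_i\ge1/(Kn)$ for every $i\in G$, with some $K=K(\eta)$. We take $K\ge3/\eta$.

**Step 3: balanced weights are nearly flat.** Put $v=1/(W-p)$, so that $g(\sqrt{vp})=\sqrt h$. Let $T=\{i\in G:w_i>2v\}$, and obtain $\tilde w$ by lowering these weights to $2v$. Then $\tilde w$ is regular and $\mathrm{Tr}[\tilde B]\ge p$.

For $i\in T$, we have $g\big((\tilde w_i\mathrm{Tr}[\tilde B])^{1/2}\big)^2\ge2h/(1+h)$. On the other hand, Lemma 6.1-2 gives $\sum_T\tilde H_{ii}\le(1+1/p)h|T|$. Applying (9) and the triangle inequality on $T$, we find
$$
\sqrt{h|T|}\,\Big(\sqrt{\tfrac2{1+h}}-\sqrt{1+\tfrac1p}\Big)\le Cr.
$$
The bracket is bounded away from zero, so $h|T|\le Cr^2$. Lemma 6.1-2 now gives $\varrho(F,\tilde F)\le Cr$.

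Combining this with (8), (9) and $\sum_A(\sqrt{H_{ii}}-\sqrt h)^2\le1$ yields
$$
\sum_{i\in G}\big\{g(\sqrt{vp})-g(\sqrt{\tilde w_ip})\big\}^2\le Cr^2.
$$
The derivative of $g$ is at least $c$ on $[0,\sqrt{2vp}]$. Hence $p\sum_G(\sqrt v-\sqrt{\tilde w_i})^2\le Cr^2$.

Let $F_0$ have the weight $v$ on $G$ and the same outlier weights as $F$. Then $\|\tilde F-F_0\|_{\mathrm F}\le Cr$, and Lemma 6.1-1 gives
$$
\varrho(F,F_0)\le Cr.\tag{12}
$$
Therefore (10) and (11) hold for the balanced weights as well.

**Step 4: proof of part 1.** Take $a$ and $b$ from (4). Apply (3) and (10) to $a\pm b$, and use
$$
4\langle M_a^\circ,M_b^\circ\rangle=\Phi(a+b)^2-\Phi(a-b)^2 .
$$
By (2), every permutation $\pi$ of $G$ satisfies
$$
|b^\top Ja-(\pi b)^\top J(\pi a)|\le Cr(s+\sqrt\Delta).
$$
Since $\mathbf 1^\top b=0$, the average of $(\pi b)^\top J(\pi a)$ over $\pi$ is $-\bar J\,b^\top a$. Here $\bar J$ is the mean of $J_{ij}$ over distinct $i,j\in G$. As $\sum_{i,j}H_{ij}^2=p$, this average has absolute value at most $p/(k-1)\le1$. Part 1 follows.

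**Step 5: proof of part 2.** Put $t=k/W\ge3/8$, and note that $ph$ is of order $s^2$. By (3),
$$
\Phi(\mathbf 1_G)^2=ph\,t(1-t)+O(\Delta+1)\le Cs^2.
$$
By (11) and $s\le\sqrt p$, we have $\beta=p\{1+O(r/s)\}$, and hence $\lambda=h\{1+O(r/s)\}$. Substitute these relations, $kh=tp$ and $kv=t/(1-h)$ into (5). We obtain
$$
ph\,t(1-t)=ph\,t-ph\,t^2(2-h)+t^2(1-h)^2\{1+O(r/s)\}\sigma^2+O(\Delta+rs).
$$
The unknown clean fraction $t$ cancels, leaving
$$
\sigma^2=\frac{ph}{1-h}+O(\Delta+rs)=\frac{p^2}{W-p}+O(\Delta+rs).
$$
In particular $\sigma\le Cs$, so (11) gives $\|B^\circ\|_{\mathrm F}^2=\sigma^2+O(rs)$. $\square$

### 6.3 Proof of Lemma 4.2

Let $X$ be standard Gaussian. This time we take the clean points to be $\bar x_i=\sqrt p\,x_i/\|x_i\|$, collected in the matrix $\bar X$. Put $\xi_i=\bar x_i\bar x_i^\top-I_p$. We first show that, with probability at least $1-e^{-cn}$,
$$
\|\bar X\|\le C\sqrt n,\qquad\sum_{i\in T}\bar x_i\bar x_i^\top\succeq cnI_p\ \ (|T|\ge\eta n/4),\qquad\max_{\|b\|_\infty\le1}\Big\|\sum_{i\le n}b_i\xi_i\Big\|_{\mathrm F}\le Cn\bar s.\tag{13}
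$$

The variable $\|X-\bar X\|_{\mathrm F}$ is the distance from $X$ to a fixed set, and its second moment is at most $2n$. By (F4), it is at most $C\sqrt n$ with the required probability. Together with $\|X\|\le3\sqrt n$, this gives the first bound.

Since $\sum_i\|x_i\|^2\le9np$, at most $\eta n/8$ indices have $\|x_i\|^2>72p/\eta$. The second bound therefore follows from (F3) and a union bound over sets of size at least $\eta n/8\ge2p$.

For each sign vector $b$, the event
$$
\|X\|\le3\sqrt n,\qquad\Big\|\sum_ib_i(x_ix_i^\top-I_p)\Big\|_{\mathrm F}\le2p\sqrt n
$$
has probability at least $1/4$, because the last norm has second moment $np(p+1)$. By (F4) and a union bound, $\bar X$ is within $C\sqrt n$ of a point $X'$ of each such event. Replacing $X'$ by $\bar X$ changes the sum by at most $(\|X'\|+\|\bar X\|)\|X'-\bar X\|_{\mathrm F}\le Cn$. Convexity in $b$ gives the third bound.

The rest is deterministic. Normalize $\mathrm{Tr}[B]=p$. At least half of the indices in $G$ have $\bar x_i^\top B\bar x_i\le Cp$, and hence $w_i\ge c/n$. Thus $\|B\|\le C$ by (13).

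Put $\gamma_i=1/(Ww_i)$ on $G$ and $\gamma_i=0$ elsewhere. For $i\in G$, we have $\gamma_i\le2\|B\|$ and
$$
\gamma_if_if_i^\top=\frac1WB^{1/2}(I_p+\xi_i)B^{1/2},\qquad(1-\gamma_i)H_{ii}=H_{ii}-h-\frac{\langle\xi_i,B^\circ\rangle}W.\tag{14}
$$
Summing the first identity and using (13) gives $\|M_\gamma-(|G|/W)B\|_{\mathrm F}\le C\bar s$. By (3), $\|B^\circ\|_{\mathrm F}\le C(\bar s+\sqrt\Delta)$, which is part 2.

For part 1, take $a$ and $b$ from (4). By (2), $\Delta_G=\langle M_a^\circ,M_b\rangle+O(\bar s^2)$. Split $b_i=\gamma_ib_i+(1-\gamma_i)b_i$. Since $\mathbf 1^\top b=0$, (13) and (14) show that the first part contributes at most $C\bar s\,\Phi(a)$. By (1), (13) and (14), the second contributes at most
$$
2\sum_G|1-\gamma_i|H_{ii}\le2+\frac2W\sum_G|\langle\xi_i,B^\circ\rangle|\le2+C\bar s\|B^\circ\|_{\mathrm F}.
$$
Both contributions are $O(\bar s(\bar s+\sqrt\Delta))$. $\square$

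### 6.4 Proofs of Theorems 4.1 and 4.2

The accounting of charges is the usual one for filters [DKK+19]. The difference is that Lemma 4.1 makes the share of the clean points tend to zero.

Consider a pruning step with $|G|\ge(1-\eta/4)n$. At least $(|G|-m)/2\ge3\eta n/8$ of the clean values $(Ja)_i$ lie weakly on each side of the median. If $t$ minimizes $\sum_G|(Ja)_i-t|$, it follows that $|t-\mathrm{median}(Ja)|\le C\Delta_G/n$. Hence $\sum_G\tau_i\le C\Delta_G$. On the other hand, $\sum_A\tau_i\ge\hat\Delta/2\ge c_0\Delta/2$. Thus the share of the new charge received by clean points satisfies
$$
\frac{\sum_G\tau_i}{\sum_A\tau_i}\le C\frac{\Delta_G}\Delta.\tag{15}
$$

Almost surely, any $p$ clean points are linearly independent. Therefore the inequality $|G|\ge(1-\eta/4)n$ implies both $|A|>N/2$ and $\mathrm{rk}(A)=p$. As long as it holds, the loop can end only at the testing step.

*Proof of Theorem 4.1.* By (D), almost surely no clean point lies in a proper subspace spanned by other observations. A set $T$ returned by (F1) has rank less than $p$. Hence the balancing step deletes only outliers.

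Work on the event of Lemma 4.1. In a pruning step, $\Delta>\delta s^2$. If $|G|\ge(1-\eta/4)n$ at its start, then (15) and $r=\delta^2s$ bound the clean share by
$$
C\Big(\frac{rs}\Delta+\frac r{\sqrt\Delta}\Big)\le C\delta.
$$
The outliers receive total charge at most $m$. So, up to the end of this step, the clean points have received total charge at most $C\delta m$. Every deleted clean point has charge one. For small $\delta$, induction gives $|G|\ge n-C\delta m\ge(1-\eta/4)n$ throughout.

The loop therefore ends with $\hat\Delta\le\delta s^2$, and the last record is the output. For this record, $\Delta\le\delta s^2/c_0\le s^2$. Lemma 4.1-2 gives
$$
L(\hat\Omega)=\frac{p^2}{|\hat A|-p}+O(\delta s^2).
$$
The theorem follows from $s^2\le p^2/(|\hat A|-p)$, $|\hat A|\ge n-C\delta m$ and $n-p\ge\eta n$. $\square$

*Proof of Theorem 4.2.* Work on the event of Lemma 4.2. If a balancing step deletes $T_0\subset T$, then
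$$
\mathrm{rk}(T_0)=\mathrm{rk}(T)-|T\setminus T_0|<h|T_0|\le p.
$$
Hence $T_0$ contains at most $h|T_0|$ clean points. Since $h\le2p/N\le\eta/20$, these steps delete at most $\eta N/20$ clean points altogether.

Choose a large constant $C_1\ge1$. By (15) and Lemma 4.2-1, the clean share is at most $\eta/20$ in any pruning step with $\hat\Delta>C_1\bar s^2$ and $|G|\ge(1-\eta/4)n$. The total charge is at most $N$. By induction, at most $\eta N/10\le\eta n/5$ clean points are deleted before a record with $\hat\Delta\le C_1\bar s^2$ appears. In particular, such a record does appear.

The output thus has $\Delta\le C\bar s^2$. Like every record, it has $|G|\ge N/2-m\ge\eta n/2$. Lemma 4.2-2 completes the proof. $\square$

### 6.5 Proof of Theorem 5.1

*Part 1.* Since $n>p$, the TME of $\mathrm X$ exists almost surely [KT88], and it defines balanced weights on $A=G=[n]$. Apply Lemma 4.1 with $m=0$. Here $\Delta\le2\Delta_G$, so its first part gives $\Delta\le Crs$. Its second part then proves the assertion.

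*A bound for Wishart matrices.* Let $S=XX^\top$, where $X$ is a $p\times n$ standard Gaussian matrix. Put $R=pS^{-1}/\mathrm{Tr}[S^{-1}]$ and $\kappa=\|R-I_p\|_{\mathrm F}$. By (12) with $m=0$, the normalized inverse TME is within $Cr$ of $(n-p)S^{-1}$ in Frobenius norm. Consequently,
$$
\|R\|=O_P(1),\qquad\kappa^2=\{1+o_P(1)\}\frac{p^2}{n-p}\to\infty.
$$

Let $T$ be positive definite and independent of $S$, normalized by $\mathrm{Tr}[T]=p$. Condition on $T$ and on the eigenvalues of $R$. The eigenvectors of $R$ are Haar distributed, and the orthogonal group acts irreducibly on traceless symmetric matrices. Hence, for a polynomial $Y$ in $R$, the variable $\mathrm{Tr}[TY]$ has conditional mean $\mathrm{Tr}[Y]$ and conditional variance
$$
\frac{2\|T^\circ\|_{\mathrm F}^2\|Y^\circ\|_{\mathrm F}^2}{(p-1)(p+2)}\le2\|Y^\circ\|_{\mathrm F}^2.
$$
It follows that $\mathrm{Tr}[TR]=p+O_P(\kappa)$ and $\mathrm{Tr}[T(R^2-R)]=\kappa^2+O_P(\kappa)$. Taking the inner product with the traceless matrix $(R-I_p)/\kappa$, which has unit norm, we obtain
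$$
d(S^{-1/2}TS^{-1/2})^{1/2}\ge\frac{p\,\mathrm{Tr}[T(R^2-R)]}{\kappa\,\mathrm{Tr}[TR]}=\{1+o_P(1)\}\frac p{\sqrt{n-p}}.\tag{16}
$$

*Part 2.* Write the clean data matrix as $V^{1/2}S^{1/2}U$, where $U=S^{-1/2}X$ is independent of $S$. The zero outliers are fixed by linear maps. The loss of an equivariant estimator is therefore $d(S^{-1/2}TS^{-1/2})$, where $T$ is its value at $U$. Apply (16).

*Part 3.* Give $V^{-1}$ the Wishart prior with $p$ degrees of freedom and scale $I_p$, and put $\Psi=I_p+\sum_ix_ix_i^\top$. By conjugacy, $S=\Psi^{1/2}V^{-1}\Psi^{1/2}$ is standard Wishart with $n+p$ degrees of freedom and is independent of the data.

The loss of an estimator $\tilde\Omega$ depends only on the eigenvalues of $V\tilde\Omega$. These are the eigenvalues of $S^{-1}T$, where $T=\Psi^{1/2}\tilde\Omega\Psi^{1/2}$. Applying (16) with $n+p$ in place of $n$ proves the assertion on average over the prior, and hence for some $V$. $\square$

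### 6.6 Proof of Theorem 5.2

The use of a planted sparse vector as a hard instance for covariance estimation follows [DHPT24]. Here we amplify the weak guarantee in the theorem to recovery of $u$.

Split the observations into $\lceil\log^2p\rceil$ batches of size $N$, and add independent $\mathcal N_p(0,p^{-2}I_p)$ noise to every observation. Each batch then follows Huber's model with
$$
V=(1+p^{-2})I_p-uu^\top.
$$
For each batch, apply an independent Haar orthogonal matrix, compute $\hat V$, and transform it back. Put
$$
\bar V=p\hat V/\mathrm{Tr}[\hat V],\qquad Z=\bar V(I_p+\bar V)^{-1}.
$$
Then $0\preceq Z\preceq I_p$.

Suppose that the assumed bound holds for a batch. Scale $\hat V$ so that $\Gamma=V^{-1/2}\hat VV^{-1/2}$ has trace $p$, and hence $\|\Gamma\|_{\mathrm F}^2\le(K+1)p$. For large $p$,
$$
u^\top\hat Vu\le1/p,\qquad\mathrm{Tr}[\hat V]\ge p-\|\Gamma\|\ge p/2,\qquad\|\hat V\|_{\mathrm F}^2\le4(K+1)p.
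$$
Thus $u^\top Zu\le2/p$. The Cauchy–Schwarz inequality also gives
$$
\mathrm{Tr}[Z]\ge\frac{\mathrm{Tr}[\bar V]^2}{\mathrm{Tr}[\bar V+\bar V^2]}\ge\frac p{16K+17}.
$$

The law of $Z$ is invariant under conjugation by orthogonal matrices that fix $u$. Therefore
$$
\mathrm EZ=\alpha uu^\top+\beta(I_p-uu^\top),\qquad\alpha\to0,\quad\liminf\beta\ge\frac1{16K+17}.
$$
By the matrix Hoeffding inequality [Tr12], the average of $Z$ over the batches differs from $\mathrm EZ$ by more than $t$ in operator norm with probability at most $2p\exp(-t^2\log^2p/8)$. This tends to zero for every $t>0$. A unit eigenvector $\hat u$ for the smallest eigenvalue of the average therefore satisfies $|\hat u^\top u|\to1$ in probability. $\square$

## 7 Concluding remarks

We constructed a linearly equivariant, polynomial-time estimator of the precision structure that matches the oracle TME to first order under almost one half of independent outliers. The guarantee holds from sample sizes proportional to $p$ up to nearly $p^2$, beyond which it is impossible. Under the planted sparse vector conjecture, the covariance structure admits no comparable guarantee. This gives a precise sense in which the precision structure, singled out in [NGT26], is the appropriate target in high dimensions.

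Several questions remain open. We assumed a known center, and we have not determined the optimal constant for outliers that depend on the clean directions. The logarithm in Theorem 4.1 comes from the net in Lemma 6.3 and may be removable. Finally, the factor $\delta$ tends to zero slowly, and we have not studied the performance of the estimator numerically in moderate dimensions.
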